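# A Short Proof of Consistency for Density-Ratio Deferral Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Soen, Thobaben, Jaldén and Nock learn when a fixed model should defer to an expert by estimating the density-ratio between two ideal distributions. Their main guarantee bounds the zero-one deferral regret by the square root of the excess risk of a *DR CPE* loss. We give a short, self-contained proof of this theorem with the same hypotheses, threshold and constant. The proof compares the learned rule with an arbitrary competitor through one sign inequality. It therefore never matches the optimal scorer to Chow's rule or analyzes where the two rules disagree. The same lemma gives their approximate bound for bounded task losses, with a smaller constant. We also give short proofs of their connection to Chow's rule and of their formula for ideal distributions.

## 1 Introduction

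A deployed classifier often has a fallback, such as a clinician or a larger model. Consulting the fallback costs something, so the system has to decide which inputs are worth passing on. Learning to reject models this decision with a fixed penalty (Chow, 1970; Cortes et al., 2016). Learning to defer (L2D) also accounts for the expert's mistakes (Madras et al., 2018; Mozannar and Sontag, 2020). In the *post-hoc* form of L2D, both predictors are given and only the routing is trained (Jitkrittum et al., 2023; Mao et al., 2023).

One approach describes a predictor by its *ideal distribution*, which shifts the data toward inputs that the predictor handles well (Soen et al., 2024; Soen, 2025). Soen et al. (2026) defer by thresholding the density-ratio (DR) between the ideals of the model and the expert. They learn this ratio by class-probability estimation (CPE), following Menon and Ong (2016). We take their exact consistency bound as the main theorem, and we reprove their other theorems on ideal distributions, Chow's rule and consistency as well. Below, dotted result numbers such as "Theorem 4.5" refer to their paper unless another work is named.

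The tools for such bounds fall into two groups. *Surrogate* arguments use strong properness to control the error of a probability estimate (Agarwal, 2014). Kotłowski and Dembczyński (2015) apply this to cost-sensitive classification, and Scott (2011) gives surrogate bounds for example-dependent costs. *Plug-in* arguments turn estimation error into decision regret (Devroye et al., 1996, Theorem 2.2). They can be run against an arbitrary competitor (Gopalan et al., 2023), and they have been used for other L2D surrogates (Montreuil et al., 2026).

Our one lemma is a weighted combination of these two ideas, and we claim neither as new. The algebraic identity behind the zero-one case also appears, rescaled, in the proof of Lemma H.2 of Soen et al. (2026). Theirs are the only earlier proofs of the consistency theorems that we know.

This paper contributes the following.

- *Exact consistency.* We prove the main theorem (their Theorem 4.5, formally H.3) by one substitution into Lemma 8. The original proof shows that thresholding the optimal scorer reproduces Chow's rule (Lemma H.2). It then writes the regret as an integral over a disagreement set (Lemma G.4) and locates the scores on that set. One sign inequality replaces these three steps (see Theorem 4).
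- *Approximate consistency.* A second substitution gives their Theorem 4.4 (formally G.5). This removes a separate development consisting of Lemmas G.2 and G.3, another disagreement argument and a Lipschitz estimate for the logit. It also lowers the constant (see Theorem 5).
- *Ideal distributions.* Their Theorem 3.5 on Chow's rule, including the formula for the KL ideals, follows from the classical Gibbs identity. Their general $\varphi$-divergence formula (Theorem C.4) follows by minimizing a convex function of one variable. This needs neither Lemmas C.5 and C.6 nor a duality theorem for measures (see Theorems 2 and 7).

## 2 Settings

Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Write $P_{\rm x}$ for the law of $X$ and $\eta(x)$ for the law of $Y$ given $X=x$. Fix a model $h$, an expert $h^{(e)}$ and a real-valued task loss. We denote the losses of the two predictors by $\ell(x,y)$ and $\ell_e(x,y)$, and their conditional means by

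$$a(x)=\mathbb E[\ell\mid X=x],\qquad b(x)=\mathbb E[\ell_e\mid X=x].$$

All functions are measurable, and we usually omit their arguments. The bracket $[\![\cdot]\!]$ is the indicator of a statement.

**Learning to Defer.** A rejector $r\colon\mathcal X\to\{0,1\}$ sends $x$ to the expert when $r(x)=1$, at a cost $c$. For integrable losses its risk is

$$\mathcal L(r;c)=\mathbb E\big[(1-r)\,\ell+r\,(\ell_e+c)\big].$$

This is affine in $r$, so any two rejectors satisfy

$$\mathcal L(r;c)-\mathcal L(r';c)=\mathbb E[(r'-r)\,\alpha],\qquad \alpha=a-b-c. \tag{1}$$

*Chow's rule* is $r^\star(\cdot\,;c,P)=[\![\alpha\ge0]\!]$. It minimizes the risk, although our proofs do not use this fact.

## 3 Deferral Rules from Ideal Distributions

We first recall the distributions that supply the weights in the DR CPE losses.

**Definition 1** (Soen et al., 2026). Fix a temperature $\gamma>0$.

- The *marginal ideal* $Q_{\rm m}$ of the model minimizes $\mathbb E_Q[a]+\gamma\,\mathrm{KL}(Q\,\|\,P_{\rm x})$ over distributions on $\mathcal X$.
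- The *joint ideal* $Q_{\rm j}$ is the $\mathcal X$-marginal of the minimizer of $\mathbb E_{Q}[\ell]+\gamma\,\mathrm{KL}(Q\,\|\,P)$ over distributions on $\mathcal X\times\mathcal Y$.

The expert's ideals $Q^{(e)}_{\rm m},Q^{(e)}_{\rm j}$ are defined in the same way at a temperature $\gamma_e>0$. For $i\in\{{\rm m},{\rm j}\}$, the *density-ratio rule* is $r_i(\cdot\,;\tau)=[\![dQ_i/dQ_i^{(e)}\le\tau]\!]$.

As Appendix C verifies, the densities of $Q_i$ and $Q_i^{(e)}$ with respect to $P_{\rm x}$ are proportional to $u_i$ and $v_i$, where

$$
\begin{aligned}
u_{\rm m}&=e^{-a/\gamma}, & u_{\rm j}&=\mathbb E[e^{-\ell/\gamma}\mid X],\\
v_{\rm m}&=e^{-b/\gamma_e}, & v_{\rm j}&=\mathbb E[e^{-\ell_e/\gamma_e}\mid X].
\end{aligned}\tag{2}
$$

The normalizers $\mathbb E[u_i]$ and $\mathbb E[v_i]$ are understood to be finite, as they are for any non-negative task loss.

The *expert-tilted* distribution $\tilde P$ has marginal $P_{\rm x}$ and posterior $\tilde\eta_y(x)=\eta_y(x)\,e^{-\ell_e(x,y)/\gamma_e}/v_{\rm j}(x)$.

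**Theorem 2** (Soen et al., 2026, Theorem 3.5). *Let $\gamma=\gamma_e$ and $c\in\mathbb R$, and put $\tau_i=e^{-c/\gamma}\,\mathbb E[v_i]/\mathbb E[u_i]>0$. Then*

$$r_{\rm m}(x;\tau_{\rm m})=r^\star(x;c,P),\qquad r_{\rm j}(x;\tau_{\rm j})\le r^\star(x;c,\tilde P).$$

The proof is in Appendix C, and other divergences are treated in Appendix B. The consistency results below depend on neither appendix, since their losses are defined directly from (2).

## 4 Consistency of Density-Ratio Losses

**Strongly Proper Losses.** A composite loss consists of real-valued partial losses $\lambda_{+1},\lambda_{-1}$ and an invertible link $\Phi$ from probabilities to scores. Put $L(p,z)=p\,\lambda_{+1}(z)+(1-p)\,\lambda_{-1}(z)$. The loss is *$\beta$-strongly proper*, for $\beta>0$, if

$$L(p,z)-L(p,\Phi(p))\ \ge\ \frac\beta2\,\big(\Phi^{-1}(z)-p\big)^2 \tag{3}$$

for all $p\in(0,1)$ and all scores $z$ (Agarwal, 2014). For a scorer $s$ on $\mathcal X$, we always write $q=\Phi^{-1}\circ s$.

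**Definition 3.** Let $u,v\colon\mathcal X\to(0,1]$ be weights bounded away from zero. The weighted risk and excess risk of a scorer are

$$\mathcal L_{u,v}(s)=\mathbb E\big[u\,\lambda_{+1}(s)+v\,\lambda_{-1}(s)\big],\qquad \mathcal E_{u,v}(s)=\mathcal L_{u,v}(s)-\inf_{s'}\mathcal L_{u,v}(s').$$

The weights $(u_i,v_i)$ in (2) give the marginal and joint *DR CPE losses* $\mathcal L_i$ of Soen et al. (2026), with excess risks $\mathcal E_i$. Their optimality gap is $\Delta=\inf\mathcal L_{\rm j}-\inf\mathcal L_{\rm m}$.

Under (3) these infima are finite. Indeed, $L(p,\Phi(p))=\min_z L(p,z)$ is finite and concave in $p$, so it is bounded on a compact subinterval of $(0,1)$ containing all values of $u/(u+v)$.

**Exact Consistency.** The main theorem builds the deferral cost into the two temperatures.

**Theorem 4** (Soen et al., 2026, Theorems 4.5 and H.3). *Let the task loss be the zero-one loss, and let the composite loss be $\beta$-strongly proper. Write*

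$$A=\frac1{1-e^{-1/\gamma}},\qquad A_e=\frac1{1-e^{-1/\gamma_e}}.$$

*For every $c\ge0$ and $\gamma_e>0$ there is a unique $\gamma\ge\gamma_e$ with $A=A_e+c$. For this $\gamma$ and every scorer $s$, the rejector $r=[\![q\le A_e/(A+A_e)]\!]$ satisfies*

$$\mathcal L(r;c)-\mathcal L(r^\star;c)\ \le\ \frac{2(A+A_e)}{\sqrt\beta}\,\sqrt{\mathcal E_{\rm j}(s)}.$$

This is their formal statement in different notation. With their $\kappa=e^{-1/\gamma}$ we have $\kappa/(1-\kappa)=A-1$, so their temperature condition reads $A-A_e=c$. Their threshold is $\bar\tau/(1+\bar\tau)$ with $\bar\tau=A_e/A$.

> **Hypothesis Testing:** The textbook proof of the Neyman–Pearson lemma compares a threshold test with an arbitrary test through a product of known sign (Lehmann and Romano, 2005, Theorem 3.2.1). We apply that comparison to the *estimate* $q$. If $r=[\![q\le t]\!]$, then $(r'-r)(t-q)\le0$ for every rejector $r'$. Hence, for any $p$,
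> $$(r'-r)(t-p)\le|q-p|.$$
> When $\alpha$ is a positive multiple of $t-p$, the left side is the integrand of (1) up to that multiple. For $p=u/(u+v)$, the right side is controlled by (3).

**Approximate Consistency.** For a general bounded task loss, the temperatures are equal and the cost enters through the threshold.

**Theorem 5.** *Let $0\le\ell,\ell_e\le B$ and $\gamma=\gamma_e$. Let the composite loss be $\beta$-strongly proper with $\lambda_{\pm1}\ge0$. For every scorer $s$ and $c\ge0$, the rejector $r_c=[\![q\le 1/(1+e^{c/\gamma})]\!]$ satisfies*

$$\mathcal L(r_c;c)-\mathcal L(r^\star;c)\ \le\ K\sqrt{\frac{e^{B/\gamma}}\beta\big(\mathcal E_{\rm j}(s)+\Delta\big)},\qquad K=4\gamma\cosh\frac c{2\gamma}.$$

Their Theorems 4.4 and G.5 give this bound with $K$ replaced by a constant equal to $4\gamma\cosh^2\big(\max\{B,c\}/(2\gamma)\big)$. Theorem 5 therefore implies them.

Because the competitor $r'$ is arbitrary, the argument also applies when the optimal scorer does not reproduce Chow's rule. This allows an explicit term in place of $\Delta$.

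**Corollary 6.** *In the setting of Theorem 5, every scorer $s$ satisfies, for all $c\ge0$,*

$$\mathcal L(r_c;c)-\mathcal L(r^\star;c)\ \le\ K\sqrt{\frac{e^{B/\gamma}}\beta\,\mathcal E_{\rm j}(s)}+\frac{B^2}{8\gamma}.$$

Appendix D proves all three results.

## 5 Conclusion

Both consistency theorems hold for the same reason: the gain $\alpha$ from deferring is a positive multiple of $A_ev-Au$ for suitable constants $A,A_e$. The multiple is $1$ for the zero-one loss with joint weights, and it is at most $\gamma/\sqrt{uv}$ with marginal weights. One sign inequality and Cauchy–Schwarz then give the regret bounds. For weights derived from other divergences, checking the same proportionality would be a natural route to consistency.

## Appendix A: Limitations

The original consistency proofs are already elementary, and ours keep their use of strong properness and Cauchy–Schwarz. The saving lies in the intermediate results that are removed and in treating both theorems at once. For Theorem 2, the saving lies in the derivation of (2), after which the original argument is also short. Corollary 6 leaves a positive error at each fixed temperature, so it does not settle the question of Soen et al. (2026) about exact consistency beyond the zero-one loss.

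## Appendix B: Ideal Distributions for $\varphi$-Divergences

Let $\varphi\colon\mathbb R\to(-\infty,\infty]$ be convex, lower semi-continuous and finite on $[0,\infty)$, with $\varphi(1)=0$. Let $\varphi^*$ be its convex conjugate. We use two standard facts: $\varphi^{**}=\varphi$, and $d\in\partial\varphi^*(\theta)$ if and only if $\theta\in\partial\varphi(d)$ (Rockafellar, 1970, Theorems 12.2 and 23.5).

The proof below is the usual Lagrangian sufficiency argument. Related formulas for smoother generators appear in Soen et al. (2024) and Daunas et al. (2026).

**Theorem 7** (Soen et al., 2026, Theorem C.4). *Let $F$ be a real random variable, $\gamma>0$ and $\nu\in\mathbb R$, and put $\theta=(\nu-F)/\gamma$. Suppose that $\varphi^*(\theta)$ is almost surely finite and that*

$$\rho^\star=\max\{0,(\varphi^*)'_+(\theta)\}$$

*has mean one, where $(\varphi^*)'_+$ is the right derivative. Then $\rho^\star$ minimizes $\mathbb E[\rho F+\gamma\varphi(\rho)]$ over all $\rho\ge0$ of mean one for which this expectation is defined.*

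*Proof.* Fix an outcome with $\varphi^*(\theta)$ finite and $d=(\varphi^*)'_+(\theta)<\infty$. Almost every outcome qualifies. We claim that $\rho^\star$ minimizes $G(z)=\varphi(z)-\theta z$ over $z\ge0$.

If $d$ is finite, then $d\in\partial\varphi^*(\theta)$, so $d$ minimizes $G$ over $\mathbb R$. A convex function is non-decreasing to the right of a minimizer, which gives the claim. If $d=-\infty$, convexity forces $\varphi^*=\infty$ to the left of $\theta$. Then $G(z)=\sup_{\xi\ge\theta}\{(\xi-\theta)z-\varphi^*(\xi)\}$ is non-decreasing, and the claim holds with $\rho^\star=0$.

For any $\rho$ of mean one, the objective equals $\gamma\,\mathbb E[G(\rho)]+\nu$. It is defined at $\rho^\star$ because $G(\rho^\star)\le\varphi(0)$, and it is minimal there by the claim. ∎

The original statement has two further hypotheses, which amount to the integrability of $G(\rho^\star)$ and $\varphi(\rho^\star)$. Under them, both terms of the optimal value are finite.

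## Appendix C: Recovering Chow's Rule

### C.1 Proof of Theorem 2

Let $\mu$ be a probability measure and $F$ a real function with $Z=\mathbb E_\mu[e^{-F/\gamma}]<\infty$. Put $d\mu_F=Z^{-1}e^{-F/\gamma}d\mu$. For any probability measure $Q\ll\mu$, expanding $\log(dQ/d\mu_F)$ gives the Gibbs identity

$$\mathbb E_Q\Big[F+\gamma\log\frac{dQ}{d\mu}\Big]=-\gamma\log Z+\gamma\,\mathrm{KL}(Q\,\|\,\mu_F). \tag{4}$$

Thus $\mu_F$ uniquely minimizes the left side. Taking $(\mu,F)=(P_{\rm x},a)$ and $(P,\ell)$, and likewise for the expert, gives the weights (2). By the choice of $\tau_i$,

$$r_i(\cdot\,;\tau_i)=[\![\gamma\log(v_i/u_i)\ge c]\!].$$

In the marginal case, $\gamma\log(v_{\rm m}/u_{\rm m})=a-b$, so this is Chow's rule.

In the joint case, fix $x$ and use (4) with $\mu=\eta(x)$ and $Q=\tilde\eta(x)$. The left side is at least $-\gamma\log u_{\rm j}$ for $F=\ell$, and it equals $-\gamma\log v_{\rm j}$ for $F=\ell_e$. Subtracting gives

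$$\mathbb E_{\tilde\eta(x)}[\ell-\ell_e]\ge\gamma\log(v_{\rm j}/u_{\rm j}).$$

Hence $r_{\rm j}(x;\tau_{\rm j})=1$ implies $r^\star(x;c,\tilde P)=1$. ∎

## Appendix D: Consistency of DR CPE Losses

### D.1 Helper Lemma

For $k=1$ and $u+v=1$, the following is the cost-sensitive bound of Kotłowski and Dembczyński (2015). We prove the weighted form directly.

**Lemma 8.** *Assume (3). Let $u,v$ be weights as in Definition 3, let $A,A_e>0$ be any constants, and let $k\ge0$ be a bounded function on $\mathcal X$. For a scorer $s$, put $t=A_e/(A+A_e)$ and $r=[\![q\le t]\!]$. Then every rejector $r'$ satisfies*

$$\mathbb E\big[(r'-r)\,k\,(A_ev-Au)\big]\ \le\ (A+A_e)\sqrt{\frac2\beta\,\mathbb E[k^2(u+v)]\;\mathcal E_{u,v}(s)}.$$

*Proof.* Put $w=u+v$ and $p=u/w$, so that $A_ev-Au=(A+A_e)\,w\,(t-p)$. The definition of $r$ gives $(r'-r)(t-q)\le0$. Together with Cauchy–Schwarz and $|r'-r|\le1$, this yields

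$$\mathbb E[(r'-r)\,kw\,(t-p)]\ \le\ \mathbb E[(r'-r)\,kw\,(q-p)]\ \le\ \sqrt{\mathbb E[k^2w]\;\mathbb E[w(q-p)^2]}.$$

Finally, multiplying (3) by $w$ and integrating gives

$$\frac\beta2\,\mathbb E[w(q-p)^2]\le\mathcal L_{u,v}(s)-\mathcal L_{u,v}(\Phi\circ p)\le\mathcal E_{u,v}(s).\qquad∎$$

### D.2 Proof of Theorem 4 (Exact Consistency)

The map $\gamma\mapsto1/(1-e^{-1/\gamma})$ is an increasing bijection from $(0,\infty)$ to $(1,\infty)$, which gives the unique $\gamma\ge\gamma_e$.

Since $\ell\in\{0,1\}$, we have $e^{-\ell/\gamma}=1-\ell/A$. Hence $Au_{\rm j}=A-a$, and likewise $A_ev_{\rm j}=A_e-b$. Therefore

$$A_ev_{\rm j}-Au_{\rm j}=a-b-c=\alpha.$$

Apply Lemma 8 with $k=1$ and $r'=r^\star$. Its left side is the regret, by (1). Its right side is at most $2(A+A_e)\sqrt{\mathcal E_{\rm j}(s)/\beta}$, because $u_{\rm j}+v_{\rm j}\le2$. ∎

### D.3 Proof of Theorem 5 (Approximate Consistency)

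Take $A=e^{c/(2\gamma)}$ and $A_e=1/A$, so that the rejector in Lemma 8 is $r_c$. For weights $u,v$ with values in $[e^{-B/\gamma},1]$, put $\bar\alpha=\gamma\log(v/u)-c$. Then

$$A_ev-Au=2\sqrt{uv}\,\sinh\frac{\bar\alpha}{2\gamma}.$$

Since $\sinh(z)/z\ge1$ for $z\neq0$, we can write $\bar\alpha=k\,(A_ev-Au)$ with $0<k\le\gamma/\sqrt{uv}$. Thus

$$k^2(u+v)\le\gamma^2\Big(\frac1u+\frac1v\Big)\le2\gamma^2e^{B/\gamma}.$$

As $A+A_e=2\cosh(c/(2\gamma))$, Lemma 8 gives

$$\mathbb E[(r^\star-r_c)\,\bar\alpha]\le K\sqrt{e^{B/\gamma}\,\mathcal E_{u,v}(s)/\beta}. \tag{5}$$

For the marginal weights, $\bar\alpha=\alpha$, so the left side is the regret. Jensen's inequality gives $u_{\rm m}\le u_{\rm j}$ and $v_{\rm m}\le v_{\rm j}$. Since $\lambda_{\pm1}\ge0$, it follows that

$$\mathcal E_{\rm m}(s)\le\mathcal L_{\rm j}(s)-\inf\mathcal L_{\rm m}=\mathcal E_{\rm j}(s)+\Delta.\qquad∎$$

### D.4 Proof of Corollary 6

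For a random variable $W\in[0,B]$ and $\theta\in\mathbb R$, Jensen's inequality and Hoeffding's lemma (Hoeffding, 1963) give

$$0\le\log\mathbb E\big[e^{\theta(W-\mathbb EW)}\big]\le\theta^2B^2/8.$$

Apply this conditionally on $X$ with $\theta=-1/\gamma$. Both $a+\gamma\log u_{\rm j}$ and $b+\gamma\log v_{\rm j}$ then lie in $[0,B^2/(8\gamma)]$. For the joint weights their difference is $\alpha-\bar\alpha$, so $|\alpha-\bar\alpha|\le B^2/(8\gamma)$. Now combine (1) with (5) for the joint weights. ∎
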